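# After the Escape: An Energy Law for Linear JEPAs on Standardised Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint-Embedding Predictive Architectures (JEPAs) follow a vector field that is not a gradient, and the drive–decay theory describes this field only near collapse. We give a global analysis of the linear masked JEPA with a jointly trained predictor, an exponential moving average (EMA) teacher and no weight decay. On standardised data with an invertible covariance, an explicit energy decreases along every trajectory once the EMA rate exceeds $(1-p)/(16p)$, where $p$ is the context keep probability. This threshold does not depend on the dataset, the dimensions, the predictor learning rate or the initialisation. Above it, the excess prediction loss tends to zero from every initial state, and the row space of every limit point of the encoder is spanned by principal directions of the data. In the same setting, the energy turns two local predictions into statements about the end of training. For a symmetric positive definite initial predictor with no critical mode, the boundary $\mu=1$ decides collapse for all time, for almost every small encoder. Near a scaled-identity initialisation with a small encoder and a non-degenerate spectrum, almost every run converges to the leading principal directions, with explicit bounds on the trained rank that coincide for wide embeddings.

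## 1 Introduction

Non-contrastive self-supervised methods train an encoder by asking a predictor to recover the embedding of one view from the embedding of another (Grill et al., 2020; Chen and He, 2021). In a JEPA the first view is masked, and the target comes from a moving average of the encoder (Assran et al., 2023). The target moves with the student, so the training loss need not decrease. The update is in general not the gradient of any function (Ponce et al., 2025).

Why should such a procedure settle at all, and what has it learned when it does? De Melo Costa et al. (2026) describe the first phase of training. They linearise a masked linear JEPA at the collapsed state, show that a mode escapes when its drive-to-decay ratio $\mu$ exceeds one, and count the escaping modes to obtain a rank budget. Their guarantees for joint training hold while the encoder is small. Afterwards the predictor moves by a macroscopic amount, can lose its symmetry, and couples all the modes. The linearisation cannot exclude lasting oscillation or a return to collapse, and it does not determine the trained rank.

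This work analyses the same model over its whole trajectory, without weight decay. The main tool is an energy whose first term is the squared distance from the predictor to a multiple of the identity. We assume that the two view covariances are positive definite and commute. Under random feature masking, this holds for every standardised dataset with an invertible covariance. Our main contributions are:

- **A global energy law.** If the EMA rate exceeds an explicit threshold, every trajectory is bounded and approaches the set of equilibria (Theorem 3.4). No symmetry, alignment, smallness or balance is required of the weights. For masked standardised data the threshold is at most $(1-p)/(16p)$ (Corollary 3.5).

- **A phase boundary for all time.** Take a symmetric positive definite initial predictor with no critical mode, and a teacher above the threshold. If some $\mu$ exceeds one, almost every small encoder escapes and never collapses again. Otherwise every small encoder collapses (Theorem 4.1).

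- **The rank of the trained encoder.** Take the same teacher, a predictor near a scaled identity, a small encoder and a non-degenerate spectrum. Almost every such run converges to the top principal directions. The rank budget bounds the trained rank and is attained under an explicit width condition (Theorem 5.1).

## 2 Related Work

**Aligned and local dynamics.** Tian et al. (2021) derive the conservation law that we use and analyse the flow for isotropic data and a symmetric predictor. Wang et al. (2021) set the predictor to a function of the encoder. Littwin et al. (2024) solve deep linear JEPAs with diagonal covariances, from aligned initialisations that split the flow into scalar equations. Our data assumption is theirs, but we drop the assumption on the weights and add the EMA teacher. Ponce et al. (2025) study the equilibria and their local stability with weight decay, and ask whether training converges. The model, the ratio $\mu$ and the rank budget that we study are those of De Melo Costa et al. (2026).

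**Lyapunov functions for self-distillation.** Tang et al. (2023) find a monotone trace objective when the predictor is optimal at every instant. Closest to this work, Arbel et al. (2026) prove convergence of stop-gradient dynamics in function space, with an optimal ridge predictor, and leave the EMA case open. They also propose a new training objective: the trace of the optimal predictor minus an encoder norm. Our potential (6) has a similar form, but it involves the trained predictor and describes the unmodified algorithm. To handle the teacher we add a squared gradient norm to this potential, a device familiar from Brayton and Moser (1964). We know of no earlier theorem that covers every initialisation of an unconstrained trained predictor with an EMA teacher on anisotropic data.

**Initialisation and collapse.** Wen and Li (2022) analyse an identity-initialised prediction head on a two-feature data model. Demirel et al. (2026) show, in a supervised two-layer linear network, that a negative layer imbalance keeps the encoder at full row rank. A small encoder under an identity predictor has the opposite imbalance, for which the conservation law alone does not prevent collapse.

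## 3 Drive Minus Decay: Global Analysis of Coupled JEPA Dynamics

### 3.1 Linear Model: Joint Training of Encoder and Predictor

Let $W,W_a\in\mathbb R^{d\times N}$ be the context and target encoders, and $W_p\in\mathbb R^{d\times d}$ the predictor. For an input $x$ with context view $x_1$, the loss is

$$\mathcal L=\tfrac12\,\mathbb E\,\big|W_pWx_1-\mathrm{sg}(M_2W_ax)\big|^2 .$$

Here $\mathrm{sg}$ is the stop-gradient, and $M_2$ is an independent target mask with mean $p_tI$, where $0<p_t\le1$. Put $\Sigma_{11}=\mathbb E[x_1x_1^\top]$ and $\Sigma_{X1}=\mathbb E[xx_1^\top]$. With predictor learning rate $\eta>0$ and EMA rate $\beta>0$, training follows

$$\dot W=W_p^\top G,\qquad \dot W_p=\eta\,GW^\top,\qquad \dot W_a=\beta(W-W_a),\tag{1}$$

where $G=p_tW_a\Sigma_{X1}-W_pW\Sigma_{11}$.

The value $\beta=\infty$ denotes stop-gradient training without EMA. In that case $W_a\equiv W$ and the state is $(W,W_p)$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm.

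**Assumption 3.1 (Data-side decoupling).** The matrices $\Sigma_{11}$ and $\Sigma_{X1}$ are symmetric positive definite and commute.

Let $A=p_t\Sigma_{X1}\Sigma_{11}^{-1}$. Choose an orthonormal basis $v_1,\dots,v_N$ with

$$\Sigma_{11}v_k=a_kv_k,\qquad Av_k=\rho_kv_k,\qquad \rho_1\ge\dots\ge\rho_N>0 .$$

The main example is *standardised masking*. Here $\Sigma_{XX}=\mathbb E[xx^\top]$ is invertible with unit diagonal, and $x_1$ keeps each coordinate independently with probability $p\in(0,1)$. Then $\Sigma_{X1}=p\Sigma_{XX}$ and $\Sigma_{11}=p(1-p)I+p^2\Sigma_{XX}$, so Assumption 3.1 holds for arbitrarily correlated features. The $v_k$ are the principal directions of the data. If $s_k$ are the eigenvalues of $\Sigma_{XX}$, then

$$a_k=p(1-p+ps_k),\qquad \rho_k=\frac{p_ts_k}{1-p+ps_k}.\tag{2}$$

Masking makes part of the target unpredictable. We therefore measure fit by the *excess loss*

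$$\mathcal E=\tfrac12\operatorname{tr}\big(G\Sigma_{11}^{-1}G^\top\big),$$

which is $\mathcal L$ minus the loss of the best linear map from $x_1$ to the current target.

**Lemma 3.2 (Conservation; Tian et al., 2021).** The matrix $D=W_p^\top W_p-\eta WW^\top$ is constant along (1).

Indeed, both terms have derivative $\eta(W_p^\top GW^\top+WG^\top W_p)$. We denote the eigenvalues of $D$ by $\delta_-=\delta_1\le\dots\le\delta_d=\delta_+$. They are known at initialisation.

### 3.2 The Energy Law

**Assumption 3.3 (Teacher).** One of the following holds.

- **(T1)** $\beta_*<\beta\le\infty$, where $\displaystyle\beta_*=\inf_{\kappa>0}\max_k\frac{a_k\rho_k(\kappa-\rho_k)^2}{4\kappa}$.
- **(T2)** $0<\beta<\infty$ and $\rho_1^2\le4\delta_-$.

Condition (T1) allows every initialisation, and (T2) allows an arbitrarily slow teacher. For $\kappa>0$ and $\theta\in\{1,2\}$, define

$$\mathcal V=\frac{\|W_p-\kappa I\|^2}{2\eta}+\frac12\operatorname{tr}\big(W(\kappa A^{-1}-I)W^\top\big)+\frac{\mathcal E}{\beta}+\frac\theta2\|W-W_a\|^2 .\tag{3}$$

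The last two terms are absent when $\beta=\infty$.

**Theorem 3.4 (Energy law).** Under Assumptions 3.1 and 3.3 there are $\kappa$, $\theta$ and $\nu>0$ such that

$$\dot{\mathcal V}\le-\nu\big(\|G\|^2+\|W-W_a\|^2\big).\tag{4}$$

These constants depend only on the $a_k$, the $\rho_k$, $\beta$, and which of (T1) and (T2) is used. The trajectory exists for all $t\ge0$ and is bounded. Both $\mathcal E$ and $\|W-W_a\|^2$ are integrable and tend to zero. Every limit point is an equilibrium satisfying

$$W_a=W,\qquad W_pW=WA.\tag{5}$$

For standardised masking, the threshold can be bounded without reference to the data.

**Corollary 3.5 (One threshold for all standardised datasets).** Under standardised masking, suppose that

$$\beta>\bar\beta:=\frac{p_t^2(1-p)}{16p}.$$

Then Theorem 3.4 holds for all $d$, $N$ and $\eta$, and for every initial state, with the non-negative energy

$$\mathcal V=\frac1{2\eta}\Big\|W_p-\frac{p_t}{p}I\Big\|^2+\frac{1-p}{2p}\operatorname{tr}\big(W\Sigma_{XX}^{-1}W^\top\big)+\frac{\mathcal E}\beta+\|W-W_a\|^2 .$$

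Moreover,

$$\int_0^\infty\mathcal E\,dt\le\frac{\mathcal V(0)}{2(1-\bar\beta/\beta)} .$$

Both results are proved in Appendix A. In particular, the average excess loss over $[0,T]$ is $O(1/T)$.

The threshold is small. A step size $h$ and a teacher momentum $m$ correspond to $\beta=(1-m)/h$. For $p=0.85$ and $m=0.996$, the inequality $\beta>\bar\beta$ holds for all $h\le0.36$.

The mechanism is easiest to see through the potential

$$\Phi=\frac1\eta\operatorname{tr}W_p-\frac12\operatorname{tr}\big(WA^{-1}W^\top\big).\tag{6}$$

Its first term is proportional to the trace of the drive factor $p_tW_p^\top$. Its second is a weighted encoder norm, which Lemma 3.2 ties to the decay factor $W_p^\top W_p$. By that lemma,

$$\mathcal V=\frac{\operatorname{tr}D+d\kappa^2}{2\eta}-\kappa\Phi+\frac{\mathcal E}\beta+\frac\theta2\|W-W_a\|^2.\tag{7}$$

Without EMA, $\dot\Phi$ is a sum of squares. The lag of the teacher adds a term of either sign, and the last two terms of (7) compensate for it.

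> Without EMA, drive minus decay, as measured by $\Phi$, never decreases. With an EMA teacher satisfying Assumption 3.3, the same holds after subtracting multiples of the excess loss and the squared teacher lag.

### 3.3 Limit points and a budget for the trained rank

By (5), the kernel of $W$ is invariant under $A$, so the row space of $W$ is spanned by eigenvectors of $A$. The predictor multiplies each retained feature by exactly its eigenvalue $\rho_k$. Each retained mode therefore ends with its drive equal to its decay.

**Proposition 3.6 (Spectrum of the trained encoder).** Let a state satisfy (5) with $r=\operatorname{rank}W\ge1$, under Assumption 3.1. Let $\varrho_1\ge\dots\ge\varrho_r$ be the eigenvalues of $A$ on the row space of $W$. Then $\varrho_r^2>\delta_-$. If $D\succeq0$, the singular values of $W$ and the rank satisfy

$$\varrho_j^2-\delta_+\le\eta\,\sigma_j(W)^2\le\varrho_j^2-\delta_-\quad(j\le r),\qquad\quad \prod_{j\le r}\rho_j^2>\prod_{j\le r}\delta_j .$$

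The last inequality bounds the trained rank from the initialisation, with no symmetry assumption on the predictor. The proof is in Appendix B.

Theorem 3.4 gives convergence to a set of equilibria. A gap condition reduces that set to a point. Put $\alpha_-=\sqrt{\max(\delta_-,0)}$. Call mode $k$ *closed* if $\rho_k^2<\delta_-$, and *open* if

$$\delta_+<\max\{\tfrac34\rho_k^2,\ \rho_k\alpha_-\}.$$

When $D=\alpha^2I$ with $\alpha>0$, these conditions read $\rho_k<\alpha$ and $\rho_k>\alpha$.

**Theorem 3.7 (Convergence of the weights).** Under Assumptions 3.1 and 3.3, suppose that every mode is open or closed, and that the open modes have distinct $\rho_k$. Then the trajectory converges to a single equilibrium.

Appendix C gives the proof.

## 4 The Phase Boundary: From Escape to No Return

Let the initial predictor $W_p^0$ be symmetric positive definite, with eigenvalues $\alpha_\ell$. The ratios of De Melo Costa et al. (2026) are then $\mu_{k\ell}=\rho_k/\alpha_\ell$. Write $\mu_{\max}$ for the largest.

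**Theorem 4.1 (Phase boundary for all time).** Let Assumption 3.1 hold. Suppose that no $\mu_{k\ell}$ equals $1$, and that (T1) holds or $\mu_{\max}<2$. Start from $W_p=W_p^0$ and $W_a=W=W_0$. There are $\varepsilon_0,b,C>0$ such that the following hold for $\|W_0\|\le\varepsilon_0$.

1. For every $t\ge0$, $\ \sup_{s\le t}\|W(s)\|\le C\big(\|W(t)\|+\|W_0\|\big)$.
2. If $\mu_{\max}<1$, then $W(t)\to0$.
3. If $\mu_{\max}>1$, then $\liminf_{t\to\infty}\|W(t)\|\ge b$ for Lebesgue-almost every $W_0$.

The constants do not depend on $W_0$. Part 1 says that an encoder which has grown well beyond its initial size keeps a fixed fraction of its peak norm.

The proof in Appendix D explains the role of positivity. If the encoder became small again, conservation would return $W_p^\top W_p$ to nearly its initial value. The energy law would also require $\operatorname{tr}W_p$ to have grown. But among all matrices with a given Gram matrix, the positive definite one already has the largest trace.

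## 5 The Identity-Initialised Predictor: Trained Rank

The linear form of the ResidualPred predictor of De Melo Costa et al. (2026) starts near the identity. We allow any scale $\alpha>0$ and write $\mu_k=\rho_k/\alpha$. Assume that for some $n\ge1$,

$$\mu_1>\dots>\mu_n>1,\qquad \mu_k<1\quad\text{for }k>n.\tag{8}$$

The rank budget of the linearised flow at $W_p=\alpha I$ is then $r_{\rm tight}=\min(d,n)$.

**Theorem 5.1 (Trained rank).** Let Assumption 3.1 and (8) hold, and suppose that (T1) holds or $\mu_1<2$.

1. There is a neighbourhood of $(W,W_a,W_p)=(0,0,\alpha I)$ from which every trajectory converges to an encoder of rank $r\le r_{\rm tight}$. For almost every initial state in it, the limiting row space is $\operatorname{span}(v_1,\dots,v_r)$, and either $r=r_{\rm tight}$ or
$$(d-r)\Big(1-\frac1{\mu_{r+1}}\Big)\le\sum_{k\le r}\frac{(\mu_k-1)^2}{2\mu_k}.\tag{9}$$
2. There are $\varepsilon_1>0$ and $d_0$, independent of $d$, with the following property. If $d\ge d_0$, then for almost every initial state with $\|W\|_2,\|W_a\|_2,\|W_p-\alpha I\|_2<\varepsilon_1$, the trajectory converges and the limiting row space is $\operatorname{span}(v_1,\dots,v_n)$.

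The proof is in Appendix E. To leave a supercritical mode unlearned, the predictor must rotate all its unused directions, which lowers its trace. The left side of (9) is the smallest possible loss of trace. The right side is what the learned modes add to the potential.

For $r<r_{\rm tight}$, the left side of (9) decreases with $r$ and the right side increases. So in part 1 the budget is attained almost surely whenever (9) fails at $r=r_{\rm tight}-1$. Part 2 uses operator norms, so it covers, with high probability, Gaussian perturbations of variance $c/d$ for a small fixed $c$.

**Example.** Take standardised masking with $\alpha=p_t$ and $p\ge\frac12$, and assume (8). By (2), $\mu_1<1/p\le2$, so every EMA rate is allowed. Also $1-1/\mu_k=(1-p)(1-1/s_k)$, so (9) implies

$$(d-r)\Big(1-\frac1{s_{r+1}}\Big)\le\frac{r(1-p)}{2p}.$$

When $s_{r+1}\ge2$, this forces $r\ge pd$. Almost every run in part 1 therefore has

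$$\min\big(\lceil pd\rceil,\ \#\{k:s_k\ge2\}\big)\ \le\ r\ \le\ \min\big(d,\ \#\{k:s_k>1\}\big).$$

## 6 Beyond the Shallow Flow: Sampled Masks and Depth

Stochastic training draws a fresh input and fresh masks at step $i$. It replaces $G$ by the unbiased estimate $(M_2W_ax-W_pWx_1)x_1^\top$ and takes an Euler step of (1) with a deterministic size $h_i$. The teacher momentum is thus $1-\beta h_i$.

**Proposition 6.1 (Sampled masks).** Assume standardised masking, bounded inputs, $\bar\beta<\beta<\infty$ and $\sum_ih_i=\infty$. Fix any initial state and any $\epsilon\in(0,1)$. If $\sum_ih_i^2$ is small enough, then with probability at least $1-\epsilon$ the iterates stay bounded, $\mathcal E\to0$ and $W-W_a\to0$.

Next let the encoder be a product $W=W_L\cdots W_1$ with arbitrary hidden widths. Every factor follows gradient flow at unit rate. The teacher averages each factor at rate $\beta$, and $W_a$ is the product of the averaged factors.

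**Proposition 6.2 (Deep linear encoders).** Under Assumption 3.1, every initial state has a threshold $\beta_0<\infty$ with the following property. For $\beta_0<\beta\le\infty$, the trajectory is bounded, $\mathcal E\to0$, and every limit point satisfies (5). In particular, these conclusions hold for stop-gradient training from every initial state.

Both propositions are proved in Appendix F.

## 7 Discussion

The energy is consistent with the result of Ponce et al. (2025), since a flow can have a Lyapunov function without being a gradient flow. It also shows that the identity is built into the masked objective: Corollary 3.5 measures every predictor against a multiple of the identity, however it was initialised. Starting at the identity leaves the predictor no way to raise its trace except by growing the encoder.

**Limitations.** The results concern linear models without weight decay or adaptive optimisers. They do not cover non-commuting covariances, which min–max scaling generally produces. The condition on $\beta$ is sufficient, and we do not know whether it can be removed. Convergence to a single point is proved only under the gap condition of Theorem 3.7. The neighbourhoods in Theorems 4.1 and 5.1 are not explicit. In Theorem 5.1, "almost every" refers to the whole initial state, teacher included, and the rank bounds need not coincide for narrow embeddings.

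## 8 Conclusion

On standardised data, and above a small data-independent EMA rate, the linear masked JEPA decreases an explicit energy from every initialisation. This rules out lasting oscillation of the excess loss and identifies the possible limits. For the positive definite and identity initialisations studied here, it also carries the drive–decay phase boundary and rank budget through to the end of training.

## Appendix A. Proof of the Energy Law (Theorem 3.4 and Corollary 3.5)

Throughout the appendices, $z=(W,W_a,W_p)$, $Y=W-W_a$ and $\xi=(G,Y)$. The vectors $w_k,u_k,y_k,g_k$ are the images of $v_k$ under $W,W_a,Y,G$. The flow reads

$$g_k=a_k(\rho_ku_k-W_pw_k),\qquad\dot w_k=W_p^\top g_k,\qquad\dot u_k=\beta y_k,\qquad\dot W_p=\eta\sum_kg_kw_k^\top .\tag{10}$$

For $\beta=\infty$, read $u_k=w_k$ and $y_k=0$. The letter $C$ denotes constants that may change from line to line. On any bounded set of states,

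$$|\dot z|+|\dot\xi|\le C|\xi| .\tag{11}$$

### Step 1 – The potential

The first two terms of (3) have combined derivative

$$\sum_k\Big[g_k\cdot(W_pw_k-\kappa w_k)+\Big(\frac\kappa{\rho_k}-1\Big)g_k\cdot W_pw_k\Big]=-\kappa\sum_kg_k\cdot\Big(w_k-\frac{W_pw_k}{\rho_k}\Big)=-\kappa\dot\Phi .$$

Since $W_pw_k=\rho_ku_k-g_k/a_k$,

$$\dot\Phi=\sum_k\Big[\frac{|g_k|^2}{a_k\rho_k}+g_k\cdot y_k\Big].\tag{12}$$

This proves (4) for $\beta=\infty$, with any $\kappa>0$. In Steps 2 and 3, $\beta$ is finite.

### Step 2 – The teacher terms

We have $\mathcal E=\sum_k|g_k|^2/(2a_k)$, so

$$\dot{\mathcal E}=\sum_kg_k\cdot\big(\beta\rho_ky_k-W_p\dot w_k-\dot W_pw_k\big)=\beta\sum_k\rho_k\,g_k\cdot y_k-\|\dot W\|^2-\frac{\|\dot W_p\|^2}\eta .$$

Also $\frac{d}{dt}\frac12|y_k|^2=y_k\cdot\dot w_k-\beta|y_k|^2$. Using $\dot y_k=\dot w_k-\beta y_k$, we complete the square:

$$\frac{|\dot w_k|^2}\beta-\theta\,y_k\cdot\dot w_k+\theta\beta|y_k|^2=\frac{2-\theta}{2\beta}|\dot w_k|^2+\frac{\theta\beta}2|y_k|^2+\frac\theta{2\beta}|\dot y_k|^2 .$$

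Adding the derivatives of the four terms of (3) gives the exact identity

$$-\dot{\mathcal V}=\frac{\|\dot W_p\|^2}{\beta\eta}+\frac{\theta\|\dot Y\|^2}{2\beta}+\sum_k\Big[\frac{\kappa|g_k|^2}{a_k\rho_k}+(\kappa-\rho_k)\,g_k\cdot y_k+\frac{\theta\beta}2|y_k|^2+\frac{2-\theta}{2\beta}|\dot w_k|^2\Big].\tag{13}$$

### Step 3 – Positivity

Under (T1), take $\theta=2$ and choose $\kappa$ with $a_k\rho_k(\kappa-\rho_k)^2<4\kappa\beta$ for all $k$. Each bracket in (13) is then a positive definite quadratic form in $(g_k,y_k)$.

Under (T2), take $\theta=1$ and $\kappa=\rho_1/2$, so that $|\kappa-\rho_k|\le\kappa$. Lemma 3.2 gives $W_p^\top W_p\succeq D\succeq\kappa^2I$. Since $W_p$ is square, $|\dot w_k|\ge\kappa|g_k|$. Each bracket is therefore at least

$$\frac{\kappa|g_k|^2}{a_k\rho_k}+\frac1{2\beta}\big(\kappa|g_k|-\beta|y_k|\big)^2,$$

which is positive definite in $(|g_k|,|y_k|)$. In both cases (4) follows.

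### Step 4 – Boundedness and decay

By Lemma 3.2 and Cauchy–Schwarz,

$$\Phi\le\frac{\sqrt d}\eta\big(\operatorname{tr}D+\eta\|W\|^2\big)^{1/2}-\frac{\|W\|^2}{2\rho_1}.$$

The right side is bounded above and tends to $-\infty$ as $\|W\|\to\infty$. By (7), $\mathcal V$ is bounded below along the trajectory, and $\mathcal V\le\mathcal V(0)$ bounds $W$ and $Y$. Lemma 3.2 then bounds $W_p$. These bounds are uniform over bounded sets of initial states that satisfy Assumption 3.3.

The solution is therefore global, and (4) gives $\int_0^\infty|\xi|^2dt<\infty$. By (11), the derivative of $|\xi|^2$ is integrable too, so $\xi\to0$. The equation $\xi=0$ is equivalent to (5). This proves Theorem 3.4.

### Step 5 – Standardised masking

Take $\theta=2$ and $\kappa=p_t/p$. By (2),

$$\frac\kappa{\rho_k}-1=\frac{1-p}{ps_k},\qquad\quad\frac{a_k\rho_k(\kappa-\rho_k)^2}{4\kappa}=\frac{p_t^2(1-p)^2s_k}{4(1-p+ps_k)^2}\le\bar\beta,$$

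where we used $(1-p+ps_k)^2\ge4p(1-p)s_k$. The first identity gives the stated form of $\mathcal V$, and the second gives (T1).

Minimising each bracket of (13) over $y_k$ and using $\kappa\ge\rho_k$ yields

$$-\dot{\mathcal V}\ge\Big(1-\frac{\bar\beta}\beta\Big)\sum_k\frac{\kappa|g_k|^2}{a_k\rho_k}\ge2\Big(1-\frac{\bar\beta}\beta\Big)\mathcal E .$$

For $\beta=\infty$ the same bound follows from (12). Integrating and using $\mathcal V\ge0$ proves the corollary. ∎

## Appendix B. Proof of Proposition 3.6

Let the columns of $V_S\in\mathbb R^{N\times r}$ be orthonormal eigenvectors of $A$ that span the row space of $W$. Put

$$W_S=WV_S,\qquad A_S=V_S^\top AV_S,\qquad K=\eta W_S^\top W_S\succ0 .$$

Then $WW^\top=W_SW_S^\top$ and $W_pW_S=W_SA_S$. Taking the Gram matrix of the second identity and using Lemma 3.2 gives $A_SKA_S=K^2+\eta W_S^\top DW_S$. Hence

$$K^2+\delta_-K\preceq A_SKA_S\preceq K^2+\delta_+K.\tag{14}$$

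The diagonal entries of the first inequality give $\varrho_j^2K_{jj}>\delta_-K_{jj}$, so $\varrho_j^2>\delta_-$.

Now let $D\succeq0$ and put $R=(K+\delta_-I)^{1/2}$, which commutes with $K$. The first inequality of (14) says that $|K^{1/2}Rx|\le|K^{1/2}A_Sx|$ for all $x$. Apply this to a generalised eigenvector, $Rx=\lambda A_Sx$, of the two positive definite matrices $R$ and $A_S$. It gives $\lambda\le1$ for every generalised eigenvalue, so $R\preceq A_S$. The second inequality is treated in the same way. We obtain

$$(K+\delta_-I)^{1/2}\preceq A_S\preceq(K+\delta_+I)^{1/2}.\tag{15}$$

Comparing ordered eigenvalues gives the bounds on $\sigma_j(W)$.

Finally, let the columns of $U$ be an orthonormal basis of the range of $W$. Then $W_pU=UB$ with $B$ similar to $A_S$, and

$$B^\top B=U^\top DU+\eta\,U^\top WW^\top U\succ U^\top DU\succeq0 .$$

Taking determinants and using Cauchy interlacing gives

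$$\prod_{j\le r}\rho_j^2\ge\prod_{j\le r}\varrho_j^2>\det(U^\top DU)\ge\prod_{j\le r}\delta_j .\qquad∎$$

## Appendix C. Convergence of the Weights (Theorem 3.7)

The energy law makes the velocity square integrable, which does not by itself give convergence. We find coordinates whose velocity is quadratic in $\xi$.

Let $\bar z$ satisfy (5), and put $S=\{k:\bar w_k\ne0\}$. A subscript $S$ restricts a matrix to the modes in $S$, and $\bar K=\eta\bar W_S^\top\bar W_S$. Call $\bar z$ *regular* if both of the following hold.

- **(R1)** For $j\notin S$, the number $\rho_j$ is not an eigenvalue of $\bar W_p$.
- **(R2)** The only solution $H\in\mathbb R^{d\times|S|}$ of $\bar W_p\bar W_p^\top H+H\bar K=\bar W_p^\top HA_S$ is $H=0$.

**Lemma C.1 (Displacement near a regular equilibrium).** Every regular $\bar z$ is the centre of a ball with the following property. If a trajectory stays in the ball during $[t_0,t]$, then

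$$|z(t)-z(t_0)|\le C\Big(|\xi(t_0)|+|\xi(t)|+\int_{t_0}^t|\xi|^2ds\Big).\tag{16}$$

*Proof.* By (10), $(\rho_jI-W_p)w_j=g_j/a_j+\rho_jy_j$. Near $\bar z$, (R1) thus gives $|w_j|\le C|\xi|$ for $j\notin S$. These modes contribute $O(|\xi|^2)$ to $\dot W_p$. Writing $\Sigma_S=\operatorname{diag}(a_k)_{k\in S}$, we get

$$\begin{aligned}
\dot W_S&=W_p^\top G_S,\\
\dot W_p&=\eta G_SW_S^\top+O(|\xi|^2),\\
\dot Y_S&=W_p^\top G_S-\beta Y_S,\\
\dot G_S&=\big(\beta Y_SA_S-W_pW_p^\top G_S-\eta G_SW_S^\top W_S\big)\Sigma_S+O(|\xi|^2).
\end{aligned}$$

For $\beta=\infty$, omit $Y_S$ and replace $\beta Y_S$ by $W_p^\top G_S$ in the last line. With $\chi=(W_S,W_p)$ and $\zeta=(G_S,Y_S)$, these equations have the form

$$\dot\chi=\mathcal B(\chi)\zeta+O(|\xi|^2),\qquad\dot\zeta=\mathcal M(\chi)\zeta+O(|\xi|^2),$$

where the linear maps $\mathcal B$ and $\mathcal M$ depend smoothly on $\chi$.

A vector in the kernel of $\mathcal M(\bar\chi)$ has $\beta Y_S=\bar W_p^\top G_S$, so $G_S$ solves the equation in (R2). Hence $\mathcal M$ is invertible near $\bar\chi$. Define

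$$\psi=\chi-\mathcal B(\chi)\mathcal M(\chi)^{-1}\zeta .$$

In $\dot\psi$ the terms linear in $\zeta$ cancel, and by (11) the remainder is $O(|\xi|^2)$. The quantities $\chi-\psi$, $Y$ and $w_j$ for $j\notin S$ are all $O(|\xi|)$. Integrating $\dot\psi$ gives (16). ∎

Now let $\bar z$ be a limit point of the trajectory in Theorem 3.7. Put $\delta=\max(\delta_+,0)$. Every open mode satisfies $\delta<\max\{\frac34\rho_k^2,\rho_k\alpha_-\}$. It also satisfies $\delta<\rho_k^2$, because $\alpha_-^2\le\delta<\rho_k\alpha_-$ would force $\alpha_-<\rho_k$.

### Step 1 – Condition (R1)

If $j$ is closed, then $\bar W_p^\top\bar W_p\succeq\delta_-I\succ\rho_j^2I$. So $\rho_j$ is not an eigenvalue of $\bar W_p$, and $j\notin S$. Thus $S$ consists of open modes. The vectors $\bar w_k$, $k\in S$, are eigenvectors for distinct eigenvalues, so they are independent and $\bar K\succ0$.

Let $j\notin S$ be open, and suppose that $\bar W_p^\top\ell=\rho_j\ell$ with $|\ell|=1$. Since $\rho_j\ne\rho_k$ for $k\in S$, the vector $\ell$ is orthogonal to every $\bar w_k$. Therefore

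$$|\bar W_p\ell|^2=\ell^\top D\ell\le\delta<\rho_j^2 .$$

This contradicts $\ell\cdot\bar W_p\ell=\rho_j$.

### Step 2 – A lower bound on $\bar K$

Put $K_*=A_S^2-\delta I\succ0$, and let $\tau>0$ be the largest number with $\bar K\succeq\tau K_*$. By (14),

$$\big(\bar K+\tfrac\delta2I\big)^2\succeq\tau A_SK_*A_S+\tfrac{\delta^2}4I=\tau K_*^2+\tau\delta K_*+\tfrac{\delta^2}4I .$$

If $\tau<1$, the right side strictly exceeds $(\tau K_*+\frac\delta2I)^2$. The matrix square root is strictly monotone, so $\bar K\succ\tau K_*$. This contradicts the choice of $\tau$. Hence $\bar K\succeq A_S^2-\delta I$. (If $S$ is empty, this step and the next are vacuous.)

### Step 3 – Condition (R2)

Let $H$ solve the equation in (R2), with columns $h_k$. For $h_k\ne0$ put $t_k=|\bar W_p^\top h_k|/|h_k|$, so that $t_k\ge\alpha_-$. Take the inner product of the equation with $H$. Step 2 and Cauchy–Schwarz give

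$$0\ge\sum_{k:\,h_k\ne0}\big(t_k^2-\rho_kt_k+\rho_k^2-\delta\big)|h_k|^2 .$$

But $t_k^2-\rho_kt_k+\rho_k^2\ge\max\{\frac34\rho_k^2,\rho_kt_k\}>\delta$. So $H=0$, and $\bar z$ is regular.

### Step 4 – Trapping

Choose $T_i\to\infty$ with $z(T_i)\to\bar z$. By Theorem 3.4, the right side of (16) with $t_0=T_i$ tends to zero, uniformly in $t\ge T_i$. For large $i$, the trajectory therefore cannot reach the boundary of the ball after time $T_i$. Applying (16) for all $t\ge T_i$ gives $z(t)\to\bar z$. ∎

## Appendix D. Proof of the Phase Boundary (Theorem 4.1)

We use the centre-stable manifold theorem (Shub, 1987, Theorem III.7) in the following form. Let $\bar z$ be an equilibrium of a smooth flow. Let $E^{cs}$ be the sum of the generalised eigenspaces of the Jacobian for eigenvalues with non-positive real part. Then there are a neighbourhood of $\bar z$ and a $C^1$ disc through $\bar z$, with tangent space $E^{cs}$ there, such that the disc contains every state whose forward orbit stays in the neighbourhood.

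Put $\bar z=(0,0,W_p^0)$. It is regular because no $\mu_{k\ell}$ equals $1$. For small $\varepsilon_0$, Assumption 3.3 holds and all the trajectories under consideration lie in one bounded set.

### Step 1 – The encoder norm bounds the dissipation

Let $\alpha_{\min}$ be the smallest eigenvalue of $W_p^0$. Lemma 3.2 gives $W_p^\top W_p\preceq(W_p^0)^2+\eta WW^\top$. Hence

$$\begin{aligned}
0\le\big\|(W_p-W_p^0)(W_p^0)^{-1/2}\big\|^2
&=\operatorname{tr}\big(W_p^\top W_p(W_p^0)^{-1}\big)-2\operatorname{tr}W_p+\operatorname{tr}W_p^0\\
&\le2\big(\operatorname{tr}W_p^0-\operatorname{tr}W_p\big)+\frac{\eta\|W\|^2}{\alpha_{\min}} .
\end{aligned}$$

By (6), this gives

$$\Phi(t)-\Phi(0)\le\frac{\|W(t)\|^2}{2\alpha_{\min}}+C\|W_0\|^2 .$$

Fix $t$ and put $\varepsilon=\|W(t)\|+\|W_0\|$. We have $Y(0)=0$ and $\mathcal E(0)\le C\|W_0\|^2$, so (4) and (7) give

$$\int_0^t|\xi|^2ds\le C\varepsilon^2 .$$

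Integrating $\frac d{ds}|\xi|^2\le C|\xi|^2$ and using $|\xi(0)|\le C\varepsilon$ then gives $\sup_{s\le t}|\xi(s)|\le C\varepsilon$.

### Step 2 – No return

Suppose that $\varepsilon$ is below a suitable constant. Apply (16) up to the first exit from the ball of Lemma C.1. By Step 1, no exit occurs by time $t$, and

$$\sup_{s\le t}|z(s)-\bar z|\le C\big(\|W(t)\|+\|W_0\|\big).\tag{17}$$

If $\varepsilon$ is above that constant, (17) follows from boundedness after enlarging $C$. This proves part 1.

If $\mu_{\max}<1$ and $\varepsilon_0$ is small, then $\rho_1^2<\delta_-$. By Proposition 3.6 every limit point has $W=0$. This proves part 2.

### Step 3 – The exceptional set is null

Let $\mu_{\max}>1$, and suppose that $\liminf\|W(t)\|<b$. By (17), the whole forward orbit lies within $C(b+\varepsilon_0)$ of $\bar z$. For small $b$ and $\varepsilon_0$, the initial state therefore lies on the centre-stable disc.

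At $\bar z$ the Jacobian has a zero block for $W_p$ and, for each pair $(k,\ell)$, a block

$$\begin{pmatrix}-\sigma&\gamma\\ \beta&-\beta\end{pmatrix},\qquad\sigma=a_k\alpha_\ell^2,\quad\gamma=a_k\rho_k\alpha_\ell .$$

Choose a pair with $\gamma>\sigma$. Its block has an eigenvalue $\lambda>0$ with left eigenvector $(\beta,\lambda+\sigma)$. This defines a linear functional $\varphi$ that vanishes on $E^{cs}$. Both entries of the eigenvector are positive, so $\varphi$ does not vanish on $\{(W,W,0)\}$. For $\beta=\infty$ the block is the scalar $\gamma-\sigma>0$, and the same conclusions hold.

The disc is locally a graph over $E^{cs}$. It therefore lies in the zero set of a $C^1$ function whose differential at $\bar z$ is $\varphi$. The restriction of that function to the initial states $(W_0,W_0,W_p^0)$ has non-zero differential at $W_0=0$. Its zero set is thus a hypersurface near $0$ and has measure zero. Shrinking $\varepsilon_0$ proves part 3. ∎

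## Appendix E. Proof of the Trained-Rank Theorem (Theorem 5.1)

### Step 1 – Convergence to a point with no unstable eigenvalue

If $\|W\|_2$ and $\|W_p-\alpha I\|_2$ are initially small, then so is $\|D-\alpha^2I\|_2$. Assumption 3.3 then holds, the modes $k\le n$ are open, and the others are closed. The required smallness does not depend on $d$. By Theorem 3.7 the trajectory converges. By Step 1 of Appendix C, its limit has $S\subseteq\{1,\dots,n\}$ and rank $r=|S|\le r_{\rm tight}$.

We next use the covering argument of Panageas and Piliouras (2017). Consider the equilibria whose Jacobian has an eigenvalue with positive real part. Cover them by countably many of the open neighbourhoods supplied by the centre-stable manifold theorem. A trajectory that converges to such an equilibrium lies, at some integer time, on one of countably many discs of positive codimension. Flow maps are local diffeomorphisms, so the corresponding initial states form a null set. We discard this set.

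Let $\bar z$ be any state satisfying (5), and let $j\notin S$. The equations for $(w_j,u_j)$ in (10) are linear in $(w_j,u_j)$, which vanishes at $\bar z$. The Jacobian is therefore block triangular, and its spectrum contains the roots of $\det Q_j$, where

$$Q_j(\lambda)=(\lambda+\beta)\big(\lambda I+a_j\bar W_p^\top\bar W_p\big)-\beta a_j\rho_j\bar W_p^\top .$$

For $\beta=\infty$, use $Q_j(\lambda)=\lambda I+a_j\bar W_p^\top\bar W_p-a_j\rho_j\bar W_p^\top$ instead.

### Step 2 – A limiting equilibrium

Suppose that part 1 is false. Then there are non-discarded initial states tending to $(0,0,\alpha I)$ whose limits $\bar z_i$ violate its conclusion. Those limits are bounded. After passing to a subsequence, they share one set $S$ and converge to a state $\bar z$.

This state satisfies (5) and has $D=\alpha^2I$. By continuity of the spectrum, its Jacobian has no eigenvalue with positive real part. Since $\mathcal V$ decreases along each trajectory, (7) gives in the limit

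$$\eta\,\Phi(\bar z)\ge d\alpha.\tag{18}$$

Passing to the limit in (15) gives $\bar K=A_S^2-\alpha^2I$. So the vectors $\bar w_k$, $k\in S$, are orthogonal, with $\eta|\bar w_k|^2=\rho_k^2-\alpha^2>0$.

From $\bar W_p^\top\bar W_p=\alpha^2I+\eta\bar W\bar W^\top$ we get $\bar W_p^\top\bar W_p\bar w_k=\rho_k^2\bar w_k$, and hence $\bar W_p^\top\bar w_k=\rho_k\bar w_k$. The orthogonal complement of these vectors is thus invariant under $\bar W_p$. In an orthonormal basis,

$$\bar W_p=A_S\oplus\alpha O,$$

where $O$ is an orthogonal matrix of size $d-r$.

### Step 3 – Stability forces rotation

The matrix $\bar W_p$ is normal. For $j\notin S$, each of its eigenvalues $\pi$ therefore contributes to $\det Q_j$ the factor

$$(\lambda+\beta)(\lambda+\sigma)-\beta\gamma,\qquad\sigma=a_j|\pi|^2,\quad\gamma=a_j\rho_j\bar\pi .$$

Its roots are $-\frac{\beta+\sigma}2\pm\sqrt\omega$, where $\omega=\frac14(\beta+\sigma)^2+\beta(\gamma-\sigma)$. Since $(\operatorname{Re}\sqrt\omega)^2\ge\operatorname{Re}\omega$, one root has positive real part whenever $\operatorname{Re}\gamma>\sigma$. For $\beta=\infty$ the root is $\gamma-\sigma$, with the same conclusion. Hence

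$$\rho_j\operatorname{Re}\pi\le|\pi|^2\qquad\text{for all }j\notin S\text{ and all eigenvalues }\pi\text{ of }\bar W_p .$$

Taking $\pi=\rho_k$ with $k\in S$ gives $\rho_j\le\rho_k$. By (8), $S=\{1,\dots,r\}$. If $r<r_{\rm tight}$, take $j=r+1$ and sum over the eigenvalues of $\alpha O$. This gives

$$\operatorname{tr}O\le\frac{d-r}{\mu_{r+1}} .$$

### Step 4 – The potential limits the rotation

By Step 2,

$$\frac{\eta\,\Phi(\bar z)}\alpha-d=\sum_{k\le r}\Big(\mu_k-\frac{\mu_k^2-1}{2\mu_k}\Big)+\operatorname{tr}O-d=\sum_{k\le r}\frac{(\mu_k-1)^2}{2\mu_k}+\operatorname{tr}O-(d-r).$$

This is non-negative by (18). If $r<r_{\rm tight}$, Step 3 now gives (9). The conclusion of part 1 depends only on $S$, so it holds for every $\bar z_i$ in the subsequence. This contradiction proves part 1.

### Step 5 – Wide embeddings

Let $\bar z$ be the limit of a non-discarded initial state in part 2. In this step, constants depend on neither $d$ nor $\varepsilon_1$, provided $\varepsilon_1$ is small.

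The initial matrices $W$, $W_a$ and $G$ have $N$ columns and bounded operator norms, so their Frobenius norms are at most $C$. Monotonicity of (7) then gives

$$\operatorname{tr}\bar W_p\ge\eta\,\Phi(\bar z)\ge\operatorname{tr}W_p(0)-C .$$

Proposition 3.6 gives $\eta\|\bar W\|^2\le\sum_k\rho_k^2$. By Lemma 3.2, $\|\bar W_p\|^2\le\|W_p(0)\|^2+C$ and $\|\bar W_p\|_2\le C$. Expanding the square,

$$\|\bar W_p-\alpha I\|^2\le\|W_p(0)-\alpha I\|^2+C\le\varepsilon_1^2d+C .$$

Suppose that some $j\le n$ is missing from $S$. If $\bar W_p$ were replaced by $\alpha I$, then $Q_j$ would be a scalar polynomial times $I$. This polynomial has a root $\lambda_j>0$, because $\mu_j>1$. Consequently

$$\|Q_j(\lambda_j)\|\le C\|\bar W_p-\alpha I\| .$$

The polynomial $\det Q_j$ is monic of degree $md$, where $m=2$ for finite $\beta$ and $m=1$ for $\beta=\infty$. All its roots have non-positive real part, so $|\det Q_j(\lambda_j)|\ge\lambda_j^{md}$. The arithmetic–geometric mean inequality for singular values now gives

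$$\lambda_j^{2m}\le|\det Q_j(\lambda_j)|^{2/d}\le\frac{\|Q_j(\lambda_j)\|^2}d\le C\Big(\varepsilon_1^2+\frac1d\Big).$$

The number $\lambda_j$ does not depend on $d$, so this is impossible for small $\varepsilon_1$ and large $d$. Hence $S=\{1,\dots,n\}$. ∎

## Appendix F. Proofs for Sampled Masks and Depth

*Proof of Proposition 6.1.* The energy of Corollary 3.5 is a non-negative polynomial with compact sublevel sets. Inequality (4) holds for it at every state, since Steps 1–3 of Appendix A do not use conservation under (T1).

Put $R=(\mathcal V(z_0)+1)/\epsilon$, and let $T$ be the first $i$ with $\mathcal V(z_i)>R$. We may assume $h_i\le1$. Before time $T$ the sampled vector field is bounded. Write $\mathbb E_i$ for expectation given the past. For $i<T$, Taylor's theorem, (4) and (11) give

$$\begin{aligned}
\mathbb E_i\,\mathcal V(z_{i+1})&\le\mathcal V(z_i)-\nu h_i|\xi_i|^2+Ch_i^2,\\
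\mathbb E_i\,|\xi_{i+1}|^2&\le|\xi_i|^2+C\big(h_i|\xi_i|^2+h_i^2\big),
\end{aligned}$$

where $C$ does not depend on the step sizes.

Suppose that $C\sum_ih_i^2\le1$. Summing the first inequality gives $\mathbb E\,\mathcal V(z_{i\wedge T})\le\mathcal V(z_0)+1$ for all $i$. By Markov's inequality, $\mathbb P(T<\infty)\le\epsilon$. The same sum shows that $\sum_{i<T}h_i|\xi_i|^2$ is finite almost surely.

By Robbins and Siegmund (1971), a non-negative adapted sequence converges almost surely if its conditional mean increments are bounded above by non-negative adapted terms with an almost surely finite sum. The second inequality therefore shows that $|\xi_{i\wedge T}|^2$ converges. On $\{T=\infty\}$ its limit is zero, because $\sum_ih_i=\infty$. ∎

*Proof of Proposition 6.2.* Define the potential using only the first layer:

$$\Phi=\frac1\eta\operatorname{tr}W_p-\frac12\operatorname{tr}\big(W_1A^{-1}W_1^\top\big).$$

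Since $\dot W_1=(W_pW_L\cdots W_2)^\top G$, we have $\dot\Phi=\langle G,\,W-W_pWA^{-1}\rangle$. So (12) still holds. Each $\|W_l\|^2$ has derivative $2\langle G,W_pW\rangle$, and so does $\|W_p\|^2/\eta$. The differences of these quantities are conserved.

Let $\vartheta$ collect the encoder factors, let $\vartheta_a$ collect the teacher factors, and put $y=\vartheta-\vartheta_a$. Define $\Psi=\Phi-\frac12|y|^2$. Let $\mathcal C$ be the set of states that have the initial values of the conserved differences and satisfy $\Psi\ge\Psi(0)-1$.

As in Step 4 of Appendix A, $\mathcal C$ is compact. It does not depend on $\beta$. So there is a constant $\Lambda$ such that $\|W-W_a\|\le\Lambda|y|$ and $|\dot\vartheta|\le\Lambda\|G\|$ on $\mathcal C$. With $\nu_0=\min_k(a_k\rho_k)^{-1}$, we obtain on $\mathcal C$

$$\dot\Psi\ge\nu_0\|G\|^2-2\Lambda\|G\|\,|y|+\beta|y|^2 .$$

This form is positive definite for $\beta>\beta_0:=\Lambda^2/\nu_0$. For $\beta=\infty$, the terms in $y$ are absent. Hence $\Psi$ does not decrease, the trajectory stays in $\mathcal C$, and $\|G\|^2+|y|^2$ is integrable. Its derivative is bounded, so it tends to zero. ∎
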